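\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ihat}{\widehat I_{n,k}}
\newcommand{\Sbar}{\overline S_{n,k}}
\newcommand{\Ball}{\mathsf B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{A Sharp Overestimation Law and Saturation Threshold\\
for KSG Mutual-Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the Kraskov--St\"ogbauer--Grassberger (KSG) estimate
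can lie above the true mutual information $I$. Consider $n$ observations
from a density on $\R^p\times\R^p$, with resolution $u=ne^{-I}$, and put
$L=\min\{I,\log u\}$. We prove that the bias is at most
$\log(1+L_+)+O_p(1)$ for every density, sample size, and neighbor index
$k$. No smoothness or tail condition is needed. For fixed $p,k$ and
standard Gaussian or uniform marginals, the worst coupling has bias
$\log L-2\log\log L+O(1)$ when $L$ is large. With these marginals, the
largest bias at sample size $n$ is therefore
$\log\log n-2\log\log\log n+O(1)$. Over all densities it is
$(1+o(1))\log\log n$. We also decide when saturated neighborhoods are
evidence of strong dependence. If $2^p/n\to0$, a nonvanishing saturation
fraction forces $I\to\infty$. If $2^p/n\to\infty$, almost every
neighborhood can saturate while $I\to0$. Finally, subtracting an explicit
logarithmic penalty turns KSG into a distribution-free lower confidence
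bound, and no monotone correction has a smaller leading penalty.
\end{abstract}

\section{Introduction}

We ask how much mutual information the KSG estimator \cite{kraskov} can
report that is not present in the distribution. Errors in the other
direction are familiar. The estimate never exceeds $\log n$, so it can
miss an arbitrary amount of information \cite{gao2015}. In simulations,
too, the large errors tend to be underestimates \cite{carrara}. It is
tempting to conclude that a large KSG value can be trusted as a lower
bound.

Gorle and Weissman \cite{gw} give a reason to examine this conclusion.
For a nearly deterministic Gaussian channel whose resolution parameter
$ne^{-I}$ tends to $u$, they prove that the error converges to a constant
$B_{p,k}(u)$, and that this constant tends to zero as $u\to\infty$. Their
Monte Carlo evaluation finds a range where it is positive, with a value
of about $0.037$ bit at $p=4$, $k=5$, $u=10^6$. They note that a one-sided
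guarantee for KSG would need its own argument. They also show that, within
their channel, the fraction of \emph{saturated} neighborhoods, those with
the largest possible score, determines $u$. These findings lead to our
question. How large can the positive bias be at a given resolution when
the channel is arbitrary, and can saturation occur without strong
dependence?

Earlier analyses do not answer this. The bias bounds for KSG in
\cite{gao2018,zhao} have constants that depend on the regularity of the
density. The consistency results for a KSG variant in \cite{gao2017} and
for nearest-neighbor entropy estimation in \cite{devroye} hold the
distribution fixed. The error bars in \cite{holmes} are empirical
diagnostics. Contrastive estimators are lower bounds in expectation by
construction \cite{oord,poole}, but KSG was not designed in that way.
McAllester and Stratos \cite{mcallester} show that a distribution-free
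lower confidence bound is at most of order $\log n$, which leaves open
whether KSG yields one. The only distribution-free upper bound on its bias
that we know of comes from the ceiling. It is about $\log u$, and so can
be as large as $\log n$.

We replace this bound by its logarithm. The information and the
log-resolution add up to $\log n$, and the relevant quantity is the
smaller of the two,
\[
L=\min\{I,\log u\}.
\]
For every joint density and all $n>k$, we prove
\[
\E\Ihat-I\le\log(1+L_+)+O_p(1).
\]
The leading term is attained, even by laws whose two marginals are
standard Gaussian. For such marginals we find the worst case up to a
bounded error,
\[
\log L-2\log\log L+O_{p,k}(1).
\]
In particular, when $n\ge u^2$ the worst bias grows like $\log\log u$,
although the jointly Gaussian bias $B_{p,k}(u)$ tends to zero.

The dependence on dimension is also real. Saturation certifies strong
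dependence when $p$ is below $\log_2n$ by a diverging amount. When $p$ is
above $\log_2n$ by a diverging amount, nearly independent variables can
saturate almost every neighborhood.

The upper bounds treat the KSG score as a test function in the
Donsker--Varadhan inequality \cite{dv}. This requires a tail estimate for
the score at a query whose two coordinates come from different
observations. We obtain it by double counting, using an orthant form of
Stone's cone argument \cite{stone}. Related weak-type estimates, derived
from maximal functions, are used for entropy estimation in
\cite{jiao,devroye}. A logarithmic loss of the same form appears in
one-to-one source coding \cite{alon}. Our fixed-dimension example uses a
digit-swapping variant of the Hammersley point set \cite{hammersley}. The
high-dimensional example is an extreme case of hubness
\cite{radovanovic}.

Section~\ref{sec:model} sets the notation. Sections~\ref{sec:counts}
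and~\ref{sec:bound} prove the count estimate and the general bias bound.
Section~\ref{sec:law} finds the worst-case bias, and
Section~\ref{sec:saturation} locates the saturation threshold.
Section~\ref{sec:correction} gives the confidence bound.
Appendices~\ref{app:counts} and~\ref{app:cores} contain the auxiliary
count and covering estimates.

\section{Model, estimator, and resolution scale}
\label{sec:model}

\subsection{The sampling model}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent with a common law $P$
on $\R^p\times\R^p$. Every sampling law in this paper has a Lebesgue
density, and it may depend on $n$. Write $d=2p$ and
\[
I=D(P\,\|\,P_X\otimes P_Y).
\]
Logarithms are natural, $H$ denotes discrete entropy, and
$a_+=\max\{a,0\}$. All distances use the max norm, and $\Ball(z,r)$ is the
closed ball. Our upper bounds are trivial when $I=\infty$, so we assume
$I<\infty$.

We use the Donsker--Varadhan inequality \cite{dv} in the following form.
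For probability measures $\mu_1,\mu_0$ and a measurable $F$ bounded below,
\begin{equation}
\int F\dd\mu_1\le D(\mu_1\|\mu_0)+\log\int e^F\dd\mu_0.
\label{eq:dv}
\end{equation}

\subsection{Strict-radius KSG-1}

We follow the convention of \cite{kraskov,gw}. Fix $1\le k<n$, and call
$Z_2,\ldots,Z_n$ the \emph{reference points}. For a query $z=(x,y)$, let
$\varepsilon(z)$ be the distance to its $k$th nearest reference point.
Its counts and score are
\[
N_x=\#\{j\ge2:\|X_j-x\|<\varepsilon(z)\},\qquad
N_y=\#\{j\ge2:\|Y_j-y\|<\varepsilon(z)\},
\]
\[
T(z)=\psi(k)+\psi(n)-\psi(N_x+1)-\psi(N_y+1),
\]
where $\psi$ is the digamma function. The query is saturated if
$\{N_x,N_y\}=\{k-1,k\}$. Scoring each observation against the other $n-1$
and averaging gives $\Ihat$. The fraction of saturated observations is
$\Sbar$. We write $T=T(Z_1)$, so that $\E\Ihat=\E T$.

Let $K_x$ be one plus the number of reference points with
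$\|X_j-x\|\le\varepsilon(z)$, and define $K_y$ in the same way. Both are
at least $k+1$. For a query independent of the reference points, the
$2(n-1)$ marginal distances are almost surely distinct. Exactly one of
them then equals $\varepsilon(z)$. Up to exchanging the marginals, we have
$(K_x,K_y)=(N_x+2,N_y+1)$ with $N_y\ge k$. Thus saturation means
$K_x=K_y=k+1$, and
\[
T(z)\le C_{n,k}:=\psi(n)-\psi(k+1)\le\log n,
\]
with $T(z)=C_{n,k}$ exactly under saturation.

We also have $K_xK_y\le\frac{16}3(N_x+\frac12)(N_y+\frac12)$. The standard
bounds
\begin{equation}
j+\tfrac12\le e^{\psi(j+1)}\le j+1,\qquad j\ge0,
\label{eq:digamma}
\end{equation}
therefore give
\begin{equation}
e^{T(z)}\le\frac{6kn}{K_xK_y}.
\label{eq:score}
\end{equation}

\subsection{Information and resolution}

The resolution parameter of \cite{gw} is $u=ne^{-I}$. It is defined for
every law. For an information level $t$, put
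\[
L_n(t)=\min\{t,\log n-t\}.
\]
Then $L_n(I)=\min\{I,\log u\}$ measures how far $I$ lies inside the
interval $[0,\log n]$. It is at most $\frac12\log n$.

\section{Counts at a Mismatched Query}
\label{sec:counts}

Let $Z^\circ\sim P_X\otimes P_Y$ be independent of the reference points,
which still have law $P$. A superscript $\circ$ marks quantities evaluated
at this \emph{mismatched} query. Whatever $P$ is, such a query rarely has
small counts in both marginals.

\begin{proposition}[Mismatched count bounds]
\label{prop:counts}
For every law $P$, all $n>k$, and all $s,a,b>0$,
\begin{align}
\Pp(K_x^\circ K_y^\circ\le s)&\le\frac{4^ps}{kn},
\label{eq:product}\\
\Pp(K_x^\circ\le a,\ K_y^\circ\le b)&\le\frac{2^pab}{kn}.
\label{eq:rectangle}
\end{align}
\end{proposition}

\begin{proof}
Draw $n+1$ independent observations from $P$. For each ordered pair
$i\ne l$, use $(X_i,Y_l)$ as a query and the remaining $n-1$ observations
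as its reference points. Each pair gives a copy of the mismatched
experiment.

Fix one of the two events in the statement. Call $(i,l,j)$ a \emph{link}
if the counts of the pair $(i,l)$ satisfy that event and $Z_j$ is among
its $k$ nearest reference points. The expected number of links is
$kn(n+1)$ times the probability of the event.

Consider a link with counts $K_x,K_y$, and put $r=\|(X_i,Y_l)-Z_j\|$. The
ball $\Ball(X_i,r)$ contains the $X$-coordinates of at most $K_x-1$
reference points, and $X_j$ is one of them. Only the indices $i,l$ are not
reference indices. The same reasoning applies to $Y$, so
\begin{equation}
\#\{i'\ne j:X_{i'}\in\Ball(X_i,r)\}\le K_x,\qquad
\#\{l'\ne j:Y_{l'}\in\Ball(Y_l,r)\}\le K_y.
\label{eq:link}
\end{equation}
We will also use a property of the max norm. If two points lie in one
closed orthant and are both within distance $r$ of its apex, then they are
within distance $r$ of each other.

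\medskip\noindent\emph{The product bound.}
Fix $j$ and one of the $4^p$ closed orthants of $\R^d$ with apex $Z_j$.
Among the links $(i,l,j)$ whose query lies in this orthant, choose one
with the largest $r$. Every link $(i',l',j)$ in this family has
$X_{i'}\in\Ball(X_i,r)$ and $Y_{l'}\in\Ball(Y_l,r)$. By \eqref{eq:link},
the family has at most $K_xK_y\le s$ members. There are therefore at most
$(n+1)4^ps$ links, which proves \eqref{eq:product}.

\medskip\noindent\emph{The two-count bound.}
Fix $l$, and choose a link $(i,l,j)$ maximizing $\|Y_l-Y_j\|$. Every link
$(i',l,j')$ has $Y_{j'}\in\Ball(Y_l,r)$. By \eqref{eq:link}, this ball
contains at most $b+1$ sample coordinates, one of which is $Y_l$. So at
most $b$ indices $j'$ occur with $l$, and at most $(n+1)b$ pairs $(l,j)$
occur in links.

Next fix $j$ and one of the $2^p$ closed orthants of $\R^p$ with apex
$X_j$. Among the links $(i,l,j)$ with $X_i$ in this orthant, choose one
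maximizing $\|X_i-X_j\|$. Every link $(i',l',j)$ in this family has
$X_{i'}\in\Ball(X_i,r)$, so at most $a$ indices $i'$ occur. Hence there
are at most $(n+1)b\cdot2^pa$ links, which proves \eqref{eq:rectangle}.
\end{proof}

\section{A Distribution-Free Bias Bound}
\label{sec:bound}

The matched and mismatched experiments have laws $P\otimes P^{n-1}$ and
$(P_X\otimes P_Y)\otimes P^{n-1}$. Their relative entropy is $I$. Thus
\eqref{eq:dv} gives
\begin{equation}
\E f(T)\le I+\log\E e^{f(T^\circ)}
\label{eq:transfer}
\end{equation}
for every real function $f$, since the score takes finitely many values.

\begin{theorem}[Upper bound on the bias]
\label{thm:bound}
For every law $P$ and all $n>k\ge1$, the mean $m=\E\Ihat$ satisfies
\begin{align}
m-I&\le\log\bigl(1+\min\{m_+,\,C_{n,k}-m\}\bigr)+p\log4+3,
\label{eq:main}\\
m-I&\le2\log(4+C_{n,k}-m)+p\log2+3.
\label{eq:dimension}
\end{align}
\end{theorem}

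\begin{proof}
Put $\kappa=6\cdot4^p$. By \eqref{eq:score} and \eqref{eq:product},
\[
\Pp(T^\circ\ge v)\le\kappa e^{-v}\qquad\text{for all real }v.
\]
We apply \eqref{eq:transfer} to linear functions with slopes on either
side of one.

\medskip\noindent\emph{Distance from zero.}
For $0<\theta<1$,
\begin{equation}
\E e^{(1-\theta)T^\circ}
\le\int_\R(1-\theta)e^{(1-\theta)v}\min\{1,\kappa e^{-v}\}\dd v
=\frac{\kappa^{1-\theta}}\theta\le\frac\kappa\theta.
\label{eq:lowmoment}
\end{equation}
Hence $m-I\le\log\kappa+\log(1/\theta)+\theta m$. If $m>0$, take
$\theta=1/(1+m)$ to obtain
\[
m-I\le\log\kappa+1+\log(1+m_+).
\]
This inequality is immediate if $m\le0$.

\medskip\noindent\emph{Distance from the ceiling.}
Since $T^\circ\le C_{n,k}$, for $\theta>0$ we have
\[
\E e^{(1+\theta)T^\circ}
\le\int_{-\infty}^{C_{n,k}}(1+\theta)\kappa e^{\theta v}\dd v
=\kappa(1+1/\theta)e^{\theta C_{n,k}}.
\]
Hence $m-I\le\log\kappa+\log(1+1/\theta)+\theta(C_{n,k}-m)$. Take
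$\theta=1/(C_{n,k}-m)$, or let $\theta\to\infty$ if $m=C_{n,k}$. Then
\[
m-I\le\log\kappa+1+\log(1+C_{n,k}-m).
\]
As $1+\log6<3$, the two estimates prove \eqref{eq:main}.

\medskip\noindent\emph{The smaller dimension coefficient.}
By Tonelli's theorem and \eqref{eq:rectangle},
\[
\E(K_x^\circ K_y^\circ)^{-1-\theta}
=(1+\theta)^2\int_k^\infty\!\!\int_k^\infty
\frac{\Pp(K_x^\circ\le a,K_y^\circ\le b)}{(ab)^{2+\theta}}\dd a\dd b
\le\frac{2^p(1+1/\theta)^2}{nk^{1+2\theta}}.
\]
With \eqref{eq:score}, this gives
$\E e^{(1+\theta)T^\circ}\le6\cdot2^p(1+1/\theta)^2(6n/k)^\theta$.
By \eqref{eq:digamma}, $6n/k\le16e^{C_{n,k}}\le e^{3+C_{n,k}}$. Applying
\eqref{eq:transfer} with $\theta=1/(3+C_{n,k}-m)$ proves
\eqref{eq:dimension}.
\end{proof}

\begin{corollary}[Bound in terms of resolution]
\label{cor:resolution}
Uniformly over all laws and all $n>k\ge1$,
\[
\E\Ihat-I\le\log\{1+L_n(I)_+\}+O_p(1).
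\]
\end{corollary}

\begin{proof}
We may assume $m>I$. Then $0\le C_{n,k}-m\le\log n-I$. Put
$c_p=p\log4+3$. From \eqref{eq:main} and $\log y\le y/2$, we get
$1+m\le2(1+c_p)(1+I)$. Substitute both bounds into \eqref{eq:main}.
\end{proof}

\section{The Worst-Case Bias Law}
\label{sec:law}

The logarithm in Corollary~\ref{cor:resolution} is produced by clusters
that have a dense core and a sparse halo spread over about $L$ dyadic
scales. A query in the halo finds its neighbors at smaller scales, and its
score is then too high. Informally, the gain is $\log L$ minus the
logarithm of the number of observations per cluster. A core needs about
$\log L$ observations to be reliably occupied, and these observations do
not share the gain. Diluting their effect takes about $\log^2L$
observations per cluster. This suggests the function
\[
\omega(L)=\log L-2\log\log L.
\]
We prove that such clusters achieve $\omega(L)$ and that, under a mild
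condition on the marginals, no law does better.

For $A\ge1$, let $\mathcal P_A$ consist of the laws whose two marginal
densities are at most $A$ and which satisfy
$H(\lfloor X\rfloor),H(\lfloor Y\rfloor)\le A$. The floor is taken
coordinatewise. Beyond having a density, the coupling is unrestricted. For
$A$ large in terms of $p$, this class contains all laws with uniform
marginals on $[0,1]^p$ and all laws with standard Gaussian marginals.

\begin{theorem}[Worst-case bias]
\label{thm:law}
Fix $p,k,A$. There are constants $L_0,C_0$ such that the following hold
for all $n>k$ and $t$ with $L=L_n(t)\ge L_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every $P\in\mathcal P_A$ with $I\le t$ satisfies
$\E\Ihat\le t+\omega(L)+C_0$.
\item There is a law with uniform marginals on $[0,1]^p$, and a law with
standard Gaussian marginals, each satisfying
\[
t-C_0\le I\le t,\qquad \E\Ihat\ge t+\omega(L)-C_0.
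\]
\end{enumerate}
\end{theorem}

In both proofs, an unsubscripted $C$ depends only on $p,k,A$ and may
change from line to line. We take $L_0$ sufficiently large.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:law}\textup{(a)}]
We may assume $m=\E T>t$. We first replace the score by a function of the
joint radius. We then apply \eqref{eq:dv} to a test function with an extra
reward on the cluster cores.

\medskip\noindent\emph{Localizing the score.}
There is a number $v_0$ with $\E|T-v_0|\le5L$. If $L=\log n-t$, take
$v_0=C_{n,k}$, for which $\E|T-v_0|=C_{n,k}-m\le L$. If $L=t$, take
$v_0=0$. In that case \eqref{eq:transfer} and \eqref{eq:lowmoment} give
$\frac12\E T_+\le t+\log(1+2\kappa)$, and hence
$\E|T|=2\E T_+-m\le5L$.

Define
\[
g(v)=v-|v-v_0|/L.
\]
This function is increasing, concave, and $2$-Lipschitz. It satisfies
$g(v)\le v$ and $m\le\E g(T)+5$. Put
\begin{equation}
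V(z)=-\log\bigl(n\min\{\varepsilon(z),1\}^d\bigr),\qquad
\overline V(z)=\E V(z),
\label{eq:V}
\end{equation}
where the expectation is over the reference points. Both functions are at
least $-\log n$. Lemma~\ref{lem:radius} gives $T\le V(Z_1)+\zeta$ with
$\zeta\ge0$ and $\E\zeta\le C$. Conditional Jensen's inequality now yields
\begin{equation}
m\le\int g(\overline V)\dd P+C.
\label{eq:reduce}
\end{equation}

Let $\nu$ be the probability measure with density
$\Pp(\lfloor X\rfloor=\lfloor x\rfloor)\,
\Pp(\lfloor Y\rfloor=\lfloor y\rfloor)$ at $(x,y)$. This density is at
most one. Since $\nu$ is a product measure,
\begin{equation}
D(P\|\nu)=I+D(P_X\|\nu_X)+D(P_Y\|\nu_Y)\le t+2(\log A+A).
\label{eq:nu}
\end{equation}

\medskip\noindent\emph{A deterministic radius.}
Set $\tau=\frac18\log L$, so that $1\le\tau\le n/2$. Define
\begin{equation}
r(z)=\min\bigl\{1,\ \inf\{s:nP(\Ball(z,s))\ge\tau\}\bigr\},\qquad
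V_0(z)=-\log\bigl(n\{r(z)/2\}^d\bigr).
\label{eq:r}
\end{equation}
Lemma~\ref{lem:empty} provides a function $\Psi\ge0$ with
$e^{\overline V}\le e^{V_0}+\Psi$ and
$\int\Psi\dd z\le Ce^{2\tau}=CL^{1/4}$. Thus
$\overline V\le\log2+\max\{V_0,\log\Psi\}$, and the properties of $g$ give
\begin{equation}
e^{g(\overline V)}\le4\{e^{g(V_0)}+\Psi\}.
\label{eq:split}
\end{equation}

\medskip\noindent\emph{Cores and halos.}
Lemma~\ref{lem:cores} provides $M\ge0$ disjoint balls
$\Ball(c_i,r(c_i))$, each of probability $\tau/n$. Let $\Omega$ be their
union and put $\mu=M/n$. Then $P(\Omega)=\mu\tau$ and $\mu\le1$. On the
$i$th ball we have $r\ge r(c_i)/2$, so
\begin{equation}
\int_\Omega e^{V_0}\dd z
\le\sum_{i=1}^M\{2r(c_i)\}^d\frac{4^d}{nr(c_i)^d}\le8^d.
\label{eq:core}
\end{equation}

The same lemma shows that each $z$ with $r(z)<1$ has
$\|z-c_i\|\le5r(z)$ for some $i$. For this $i$,
\[
V_0(z)\le U(z-c_i),\qquad\text{where }
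U(w)=-\log\{n(\|w\|/10)^d\}.
\]
The set $\{w:U(w)\ge v\}$ has volume $20^de^{-v}/n$. Where $r(z)=1$, we
have $e^{V_0(z)}=2^d/n$. Consequently,
\begin{equation}
\int e^{g(V_0)}\dd\nu
\le\frac{2^d}n+\frac{20^dM}n\int_\R e^{g(v)-v}\dd v
=\frac{2^d}n+2\cdot20^d\mu L.
\label{eq:halo}
\end{equation}

\medskip\noindent\emph{Optimizing over the number of cores.}
Take $F=g(\overline V)+\frac12(\log L)\ind_\Omega$. By
\eqref{eq:split}--\eqref{eq:halo},
\[
\int e^F\dd\nu
\le\int e^{g(\overline V)}\dd\nu
+\sqrt L\int_\Omega e^{g(\overline V)}\dd z
\le C(\mu L+L^{3/4}).
\]
The reward term in $F$ has $P$-mean $\mu\log^2L/16$. Combining
\eqref{eq:dv}, \eqref{eq:reduce}, and \eqref{eq:nu}, we obtain
\[
m\le t+C+\log\Bigl\{(\mu L+L^{3/4})e^{-\mu\log^2L/16}\Bigr\}.
\]
Since $ye^{-y}\le1$, the expression in braces is at most
$16L/\log^2L+L^{3/4}$ for every $\mu\ge0$. This is at most $CL/\log^2L$,
which proves part~(a).
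\end{proof}

\subsection{An extremal channel}

\begin{proof}[Proof of Theorem~\ref{thm:law}\textup{(b)}]
Put $\lambda=p\log2$. Through coordinatewise binary expansion, a point of
$[0,1)^p$ is a string of digits from the alphabet $\{0,1\}^p$.

\medskip\noindent\emph{The channel.}
Take integers $s_0\ge0$ and $s\ge\Lambda\ge3$, to be specified below. Draw
independent uniform strings $\mathsf c,\mathsf a,\mathsf b$ of lengths
$s_0,s,s$. We call this triple the \emph{word}. There are
$M=e^{\lambda(s_0+2s)}$ words. Independently, let $G=\Lambda$ with
probability $1/\log\Lambda$, and otherwise let $G$ be uniform on
$\{0,\ldots,\Lambda-1\}$. Put $J=s_0+s+G$.

The first $J$ digits of $X$ are copied from the concatenation
$\mathsf{cab}$. The first $J$ digits of $Y$ are copied from
$\mathsf{cba}$. All later digits of both are independent and uniform. Each
marginal is then uniform on $[0,1)^p$. The Gaussian version of the law is
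obtained by applying the standard normal quantile function $\Phi^{-1}$ to
every coordinate. This does not change $I$. Dyadic cubes below always
refer to the uniform coordinates.

\medskip\noindent\emph{Its information.}
The first $s_0+s$ digits of $X$ and $Y$ together determine the word. Given
$J$, the pair $Z=(X,Y)$ is therefore uniform on $M$ disjoint cubes, each
of volume $e^{-2\lambda J}$. With uniform marginals, $I$ is minus the
differential entropy of $Z$. Hence
\[
I=2\lambda\E J-\log M-H(J)+H(J\mid Z).
\]
The law of $G$ gives $\log\Lambda-1\le H(J)\le\log\Lambda+1$.

Let $\widehat J$ be the largest $j\le s_0+2s$ such that $X$ and $Y$ agree
with $\mathsf{cab}$ and $\mathsf{cba}$, respectively, in their first $j$
digits. This is a function of $Z$. The difference $\widehat J-J$ is
nonnegative, and $\Pp(\widehat J-J\ge i)\le4^{-i}$. Its mean is at most
$1/3$. Comparison with the geometric law of that mean gives
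$H(J\mid Z)\le H(\widehat J-J)\le1$. Thus
$\overline I-3\le I\le\overline I$, where
\begin{equation}
\overline I=2\lambda\E J-\log M-\log\Lambda+2
=\lambda(s_0+2\E G)-\log\Lambda+2.
\label{eq:Ibar}
\end{equation}

\medskip\noindent\emph{The parameters.}
Set $\Lambda=\lfloor L/(4\lambda)\rfloor$, and let $s_0$ be the largest
integer with $\overline I\le t$. At $s_0=0$ we would have
$\overline I\le L/2+2\le t$, so this integer is nonnegative. Moreover,
\[
t-\lambda<\overline I\le t,\qquad\lambda s_0\le t+\log\Lambda.
\]
Let $s$ be the largest integer with $n/M\ge4\log^2\Lambda$. At $s=\Lambda$
we would have
\[
\log(n/M)\ge\log n-t-\log\Lambda-L/2\ge L/2-\log\Lambda.
\]
So $s\ge\Lambda$ when $L_0$ is large. By maximality,
\begin{equation}
4\log^2\Lambda\le n/M<4^{p+1}\log^2\Lambda.
\label{eq:size}
\end{equation}
The required bounds on $I$ now hold. It remains to bound the mean score.

\medskip\noindent\emph{The selected radius.}
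Condition on the query $Z_1$, its word, and its level $J$. Let $D_j$ be
the dyadic cube of side $2^{-j}$ in $[0,1)^d$ that contains $Z_1$.

If $s_0+s\le j\le J$, then $D_j$ contains every observation that has the
query's word and $G=\Lambda$. By \eqref{eq:size},
$nP(D_j)\ge4\log\Lambda$. If $j=s_0+s-i\ge0$ with $i\ge1$, then $D_j$
contains every observation whose word differs from the query's only in the
last $i$ digits of $\mathsf{ca}$. In this case
$nP(D_j)\ge2^in/M\ge4\cdot2^i$.

For any set $D$, the number $N(D)$ of reference points in $D$ satisfies
\begin{equation}
\Pp\{N(D)<k\}\le2^k\,\E2^{-N(D)}\le2^ke^{-nP(D)/4}.
\label{eq:binomial}
\end{equation}
Let $J'$ be the largest $j\le J$ with $N(D_j)\ge k$. It exists because
$N(D_0)=n-1$. The cubes are nested, so $J-J'$ counts the levels $j\le J$
with $N(D_j)<k$. Therefore
\begin{equation}
\E(J-J')\le2^k\Bigl(\frac{\Lambda+1}\Lambda+\sum_{i\ge1}e^{-2^i}\Bigr)\le C.
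\label{eq:level}
\end{equation}

\medskip\noindent\emph{The marginal counts.}
Let $\delta$ be the distance from $Z_1$ to the boundary of $[0,1]^d$. Each
coordinate is uniform, so $\Pp(\delta\le y)\le2dy$ and
$\E\log(1/\delta)\le C$. We claim that, in either version of the law, both
marginal balls at the selected radius $\varepsilon$ have probability at
most
\[
q=(4\cdot2^{-J'}/\delta)^p.
\]
In the uniform version this follows from $\varepsilon\le2^{-J'}$. In the
Gaussian version we may assume $2^{-J'}\le\delta/2$, since otherwise
$q>1$. Then $D_{J'}\subset[\delta/2,1-\delta/2]^d$. The bound
$(\Phi^{-1})'(v)\le2/\min\{v,1-v\}$ shows that the image of $D_{J'}$ has
diameter at most $4\cdot2^{-J'}/\delta$. This diameter bounds
$\varepsilon$. A ball of radius $\varepsilon$ has standard Gaussian
probability at most $\varepsilon^p$, which proves the claim.

Since $J'\le s_0+2s$, we have $nq\ge n/M\ge1$. Lemma~\ref{lem:counts}
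gives $N_x+1\le2\xi_xnq$ with $\E\log\xi_x\le2$, and likewise for $N_y$.
Using \eqref{eq:digamma}, \eqref{eq:level}, and \eqref{eq:Ibar} in turn,
\begin{align*}
\E T&\ge2\lambda\E J'-\log n-C\\
&\ge2\lambda\E J-\log n-C\\
&\ge\overline I+\log\Lambda-\log(n/M)-C.
\end{align*}
By \eqref{eq:size} and the choices of $\Lambda$ and $s_0$, the last line
is at least $t+\omega(L)-C$.
\end{proof}

\subsection{The largest bias at a given sample size}

\begin{corollary}[Log-log law]
\label{cor:loglog}
Fix $p,k$ and let $n\to\infty$. Over all laws with standard Gaussian
marginals, or over all laws with uniform marginals on $[0,1]^p$,
\[
\sup_P\,(\E\Ihat-I)=\log\log n-2\log\log\log n+O_{p,k}(1).
\]
Over all laws with a density, the supremum is $(1+o(1))\log\log n$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:law}(b) with $t=\frac12\log n$ gives the lower bounds.
For the first upper bound, apply Theorem~\ref{thm:law}(a) with $t=I$ when
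$L_n(I)\ge L_0$, noting that $\omega$ increases on $[e^2,\infty)$. When
$L_n(I)<L_0$, Corollary~\ref{cor:resolution} bounds the bias by a
constant. That corollary also gives the unrestricted upper bound.
\end{proof}

\begin{remark}[The critical regime]
Fix a large $u$ and take $t=\log(n/u)$ with $n\ge u^2$. Then $L=\log u$.
The laws in Theorem~\ref{thm:law}(b) have resolution within a constant
factor of $u$, and their bias is
\[
\log\log u-2\log\log\log u+O_{p,k}(1).
\]
The limit $B_{p,k}(u)\to0$ in \cite[Theorem~5.1]{gw} therefore depends on
the form of the channel. It fails for other couplings of Gaussian
marginals. The extremal laws vary with $n$, so they do not conflict with
consistency at a fixed distribution.
\end{remark}

\section{Saturation and Dimension}
\label{sec:saturation}

In the Gaussian channel of \cite{gw}, with $p$ fixed, a typical
neighborhood saturates when $ne^{-I}\to0$. We now ask whether saturation
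implies large information when no model is assumed. The answer changes at
$p=\log_2n+O(1)$.

\begin{theorem}[Saturation threshold]
\label{thm:saturation}
Fix $k$, and allow $p$ to depend on $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every law and every $n>2^{p+2}k$,
\[
I\ge\E\Sbar\cdot\log\frac n{2^{p+2}k}-\log2.
\]
In particular, if $2^p/n\to0$ and $\liminf\E\Sbar>0$, then $I\to\infty$.
\item If $2^p/n\to\infty$, there are laws with $I\to0$ and $\Sbar\to1$ in
$L^1$. If also $2^p/(n\log n)\to\infty$, the same laws satisfy
$C_{n,k}-\Ihat\to0$ in $L^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~(a), take $a=b=k+1$ in \eqref{eq:rectangle}. A mismatched query
is saturated with probability at most $q=2^{p+2}k/n$. Apply \eqref{eq:dv}
to the matched and mismatched experiments, with $F$ equal to $\log(1/q)$
times the saturation indicator. The exponential moment is at most $2$,
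which gives the inequality.

For part~(b), let $W$ be uniform on $\{i/(2n^3):1\le i\le n^3\}$ with
probability $n^{-1/2}$, and let $W=0$ otherwise. Write
$\mathbf e=(1,\ldots,1)\in\R^p$. If $W>0$, set $X'=Y'=W\mathbf e$. If
$W=0$, draw $X'$ and $Y'$ independently and uniformly from
$\{-1,1\}^p\setminus\{\mathbf e\}$. Obtain $(X,Y)$ by adding independent
noise, uniform on $[-\sigma,\sigma]$ with $\sigma=1/(10n^3)$, to every
coordinate. The resulting law has a density. The variables $X$ and $Y$ are
conditionally independent given $W$, so
\[
I\le H(W)=O(n^{-1/2}\log n)\longrightarrow0.
\]

Consider the event that all of the following hold:
\begin{itemize}
\item the query has $W_1=0$;
\item no reference point shares its $X'$ value or its $Y'$ value;
\item at least $k$ reference points have $W_j>0$;
\item the positive values $W_j$ are distinct.
\end{itemize}
By a union bound and \eqref{eq:binomial}, this event fails with
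probability at most
\[
n^{-1/2}+\frac{2n}{2^p-1}+2^ke^{-\sqrt n/4}+n^{-2}
=O_k(n^{-1/2}+n2^{-p}).
\]

Suppose that the event holds, and first ignore the noise. Each of the
query's two corners has a coordinate equal to $-1$. A reference point with
$W_j>0$ is therefore at distance $1+W_j\le3/2$ in both marginals. Every
other reference point is at distance $2$ in both marginals. The $k$ points
with the smallest positive $W_j$ thus account for the $2k$ smallest
marginal distances, with a gap of at least $1/(2n^3)$ before the next one.
The noise reduces this gap by at most $4\sigma<1/(2n^3)$. Hence
$K_x=K_y=k+1$, and the query is saturated.

It follows that $\E(1-\Sbar)=O_k(n^{-1/2}+n2^{-p})$. The deficit
$C_{n,k}-T$ lies in $[0,2\log n+1]$ and vanishes under saturation. This
proves both assertions of part~(b).
\end{proof}

\begin{remark}[The dimension coefficient]
Take $n=\lfloor2^p/p^2\rfloor$ in part~(b) and let $p\to\infty$. The bias
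is then $p\log2-2\log p+O_k(1)$, while $C_{n,k}-\E\Ihat\to0$. So the
coefficient $\log2$ in \eqref{eq:dimension} cannot be reduced.
\end{remark}

\section{One-Sided Bias Correction}
\label{sec:correction}

Gorle and Weissman \cite[Theorem~C.3]{gw} prove that there is a constant
$v_{p,k}$ such that, for every law with a density and every $n>k$,
\begin{equation}
\Var(\Ihat)\le v_{p,k}\frac{(1+\log n)^2}n.
\label{eq:variance}
\end{equation}
This rate goes back to \cite{gao2018,zhao}. Together with
Theorem~\ref{thm:bound}, it gives a confidence statement. For
$v\le C_{n,k}$, define
\[
\Gamma(v)=v-\log\bigl(1+\min\{v_+,C_{n,k}-v\}\bigr)-p\log4-3.
\]

\begin{corollary}[Lower confidence bound]
\label{cor:confidence}
Fix $p,k$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $0<\alpha<1$ and $e_n=(1+\log n)\sqrt{v_{p,k}/(n\alpha)}$. For
every law and every $n>k$,
\[
\Pp\{I\ge\Gamma(\Ihat-e_n)\}\ge1-\alpha.
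\]
\item There are constants $L_1,C_1$ with the following property. Let $n>k$,
and let $F$ be a nondecreasing function such that
$\Pp\{I\ge F(\Ihat)\}\ge\frac12$ for every law with standard Gaussian
marginals. Then
\[
F(v)\le v-\omega(L_n(v))+C_1\qquad\text{whenever }L_n(v)\ge L_1.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The logarithmic term in $\Gamma$ is $1$-Lipschitz, so $\Gamma$ is
nondecreasing. Inequality \eqref{eq:main} states that
$I\ge\Gamma(\E\Ihat)$. By \eqref{eq:variance} and Chebyshev's inequality,
$\E\Ihat\ge\Ihat-e_n$ with probability at least $1-\alpha$. This proves
part~(a).

For part~(b), put $L=L_n(v)$, $C_1=C_0+2$, and $t=v-\omega(L)+C_1$. When
$L_1$ is large, $|L_n(t)-L|\le\log L$. It follows that $L_n(t)\ge L_0$ and
$\omega(L_n(t))\ge\omega(L)-1$. Theorem~\ref{thm:law}(b) supplies a law
with Gaussian marginals, $I\le t$, and $\E\Ihat\ge v+1$. Since
$n\ge e^{2L_1}$, we may assume that the right side of
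\eqref{eq:variance} is below $\frac12$. Then $\Pp(\Ihat\ge v)>\frac12$, so
this event meets the event $\{I\ge F(\Ihat)\}$. On their intersection,
$F(v)\le F(\Ihat)\le I\le t$.
\end{proof}

\begin{remark}[Cost of the correction]
Consider the Gaussian channel of \cite{gw} with $ne^{-I}\to u\in(0,\infty)$.
By \cite[Theorem~4.1]{gw}, both $\Ihat-I$ and $C_{n,k}-\Ihat$ converge in
probability to constants. For fixed $\alpha$, the bound in part~(a) then
stays within a constant of $I=\log n-O(1)$ with probability tending to
one. Its validity does not rely on the Gaussian model. Thus KSG certifies
information of order $\log n$, the largest order permitted by
\cite{mcallester}.
\end{remark}

\section{Discussion}

In fixed dimension, the two directions of KSG's error behave very
differently. The estimator can miss an arbitrary amount of information,
but its mean exceeds the truth by at most $\log\log n+O_p(1)$. The excess
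is bounded when either the information or the resolution is bounded. It
can diverge only between these two regimes, and clusters spread over many
scales attain its leading order.

The function $\omega$ grows very slowly, and we have not optimized the
constants. Theorem~\ref{thm:law}(b) identifies the form of the best
possible guarantee. It does not predict large overestimates in small
low-dimensional samples. Dimension has a much stronger effect. When $p$ is
moderately larger than $\log_2n$, nearly independent variables can produce
almost complete saturation and an estimate at the ceiling.

We have not determined the second-order term for unrestricted marginals.
For that class, our lower and upper bounds differ by
$2\log\log\log n+O(1)$. The proofs use the max norm and the strict-radius
KSG-1 counts. Other norms, KSG-2, and empirical rank transformations would
need their own versions of Proposition~\ref{prop:counts}.

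\appendix
\numberwithin{equation}{section}

\section{Marginal Counts and Ball Probabilities}
\label{app:counts}

The selected radius depends on the points that are being counted. We
therefore compare counts with probabilities at all radii simultaneously.

\begin{lemma}[Simultaneous count comparison]
\label{lem:counts}
Put $F(r)=P_X(\Ball(X_1,r))$ and $N(r)=\#\{j\ge2:\|X_j-X_1\|<r\}$. There
is a random variable $\xi_x\ge1$ with $\E\log\xi_x\le2$ such that
\[
nF(r)/\xi_x\le N(r)+1\le1+\xi_xnF(r)\qquad\text{for all }r>0.
\]
The same statement holds for the $Y$-marginal.
\end{lemma}

\begin{proof}
Given $X_1$, the function $F$ is continuous. The variables
$U_j=F(\|X_j-X_1\|)$, $2\le j\le n$, are thus independent and uniform on
$[0,1]$. Write their order statistics as $U_{(1)},\ldots,U_{(n-1)}$, and
set $U_{(n)}=1$. Define
\[
\xi'=\max_{1\le i\le n}\frac{nU_{(i)}}i,\qquad
\xi''=\sup_{0<s\le1}\frac{\#\{j:U_j\le s\}}{(n-1)s}.
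\]
Both are at least one. The $n$ uniform spacings are exchangeable, so
$nU_{(i)}/i$ is a nonnegative reverse martingale with mean one. Doob's
inequality gives $\Pp(\xi'\ge y)\le1/y$. Daniels' identity \cite{daniels}
states that $\Pp(\xi''\ge y)=1/y$ for $y\ge1$. Hence $\xi_x=\xi'\xi''$
satisfies $\E\log\xi_x\le2$. Finally,
\[
F(r)\le U_{(N(r)+1)}\le\xi'\,\frac{N(r)+1}n,\qquad
N(r)\le\#\{j:U_j\le F(r)\}\le\xi''nF(r).\qedhere
\]
\end{proof}

\begin{lemma}[Reduction to the joint radius]
\label{lem:radius}
Let $P\in\mathcal P_A$, and define $V$ by \eqref{eq:V}. Then
$T\le V(Z_1)+\zeta$, where $\zeta\ge0$ and
\[
\E\zeta\le\log(4k)+2(p\log2+3+A).
\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $D_j(x)$ be the half-open dyadic cube in $\R^p$ of side
$2^{-j}$ that contains $x$. Put
\[
\chi=\sup_{j\ge0}\frac{2^{-jp}P_X(D_0(X_1))}{P_X(D_j(X_1))}\ge1.
\]
If $\chi>y$, then $X_1$ lies in a dyadic subcube $D$ of a unit cube $D_0$
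with $P_X(D)<\operatorname{vol}(D)P_X(D_0)/y$. The maximal such subcubes
are disjoint, so their total probability is at most $1/y$. Thus
$\E\log\chi\le1$.

Let $R=\min\{\varepsilon(Z_1),1\}$, and choose $j\ge0$ with
$R/2<2^{-j}\le R$. The marginal ball at the selected radius contains
$D_j(X_1)$. By Lemma~\ref{lem:counts},
\[
N_x+1\ge\frac{n(R/2)^pP_X(D_0(X_1))}{\xi_x\chi}=nR^pe^{-\zeta_x},
\]
where $\zeta_x=p\log2+\log(\xi_x\chi)-\log P_X(D_0(X_1))$. This variable
is nonnegative and has mean at most $p\log2+3+A$. Define $\zeta_y$ in the
same way. By \eqref{eq:digamma},
\[
T\le\log\frac{4kn}{(N_x+1)(N_y+1)}
\le V(Z_1)+\log(4k)+\zeta_x+\zeta_y.\qedhere
\]
\end{proof}

\section{Empty Balls and Cluster Cores}
\label{app:cores}

In this appendix $P$ is any law with a density, $1\le\tau\le n/2$, and
$r,V_0$ are defined by \eqref{eq:r}. The inclusion
$\Ball(z,s)\subset\Ball(z',s+\|z-z'\|)$ shows that $r$ is $1$-Lipschitz.
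Absolute continuity of $P$ gives $\inf_zr(z)>0$. It also gives
\[
nP(\Ball(z,r(z)))\le\tau,\qquad\text{with equality when }r(z)<1.
\]

A ball of this probability is empty with probability at least
$e^{-2\tau}$. This limits how much the mean of $V$ can gain from smaller
scales, however many of them there are.

\begin{lemma}[Empty-ball estimate]
\label{lem:empty}
There is a function $\Psi\ge0$ such that
\[
e^{\overline V}\le e^{V_0}+\Psi,\qquad
\int_{\R^d}\Psi(z)\dd z\le2\cdot6^de^{2\tau}.
\]
\end{lemma}

\begin{proof}
Put $\eta=e^{-2\tau}<\frac12$. Fix $z$, and let $W=\{V(z)-V_0(z)\}_+$.
Then $W>0$ exactly when $\varepsilon(z)<r(z)/2$. In particular, $W=0$ if
$\Ball(z,r(z))$ contains no reference point. Hence
\[
\Pp(W=0)\ge(1-\tau/n)^{n-1}\ge\eta.
\]
Restrict the law of $W$ to $(0,\infty)$ and divide it by $1-\eta$. The
resulting measure has mass at most one. Complete it to a probability
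measure $\pi$ by adding an atom at zero. Then
$\E W=\int(1-\eta)w\,\pi(\mathrm dw)$, and Jensen's inequality gives
\[
e^{\E W}\le\int e^{(1-\eta)w}\pi(\mathrm dw)
\le1+2\,\E\bigl[e^{(1-\eta)W};W>0\bigr].
\]
Since $\overline V(z)\le V_0(z)+\E W$, the first assertion holds with
\[
\Psi(z)=2\,\E\left[\frac1{n\varepsilon(z)^d}
\left(\frac{2\varepsilon(z)}{r(z)}\right)^{d\eta};\
\varepsilon(z)<\frac{r(z)}2\right].
\]

The radius $\varepsilon(z)$ is the distance from $z$ to one of the $n-1$
reference points. Summing over these points gives
\[
\Psi(z)\le2\int_{\|z-z'\|<r(z)/2}\frac1{\|z-z'\|^d}
\left(\frac{2\|z-z'\|}{r(z)}\right)^{d\eta}P(\mathrm dz').
\]
On the domain of integration, the Lipschitz property gives
$r(z)/2<r(z')<3r(z)/2$. Thus $\|z-z'\|<r(z')$ and $2/r(z)<3/r(z')$.
Integrate first over $z$, using the radial volume element
$d\,2^ds^{d-1}\dd s$. This yields
\[
\int\Psi\dd z
\le2\int\!\!\int_0^{r(z')}\left(\frac{3s}{r(z')}\right)^{d\eta}
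\frac{d\,2^d}s\dd s\,P(\mathrm dz')
=\frac{2\cdot2^d3^{d\eta}}\eta\le\frac{2\cdot6^d}\eta.\qedhere
\]
\end{proof}

The last lemma is a Vitali-type selection among the approximate local
minima of $r$.

\begin{lemma}[Selection of cores]
\label{lem:cores}
There are finitely many points $c_1,\ldots,c_M$, possibly none, with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The balls $\Ball(c_i,r(c_i))$ are disjoint, and each has probability
$\tau/n$.
\item On $\Ball(c_i,r(c_i))$ we have $r\ge r(c_i)/2$.
\item If $r(z)<1$, then $\|z-c_i\|\le5r(z)$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $c$ \emph{stable} if $r(c)<1$ and $r\ge r(c)/2$ on $\Ball(c,r(c))$.
Start from any $z$ with $r(z)<1$. If the current point is not stable, move
to a point of its ball at which $r$ is less than half as large. This
process ends because $\inf r>0$. Summing the step lengths shows that it
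ends at a stable point $c$ with
\[
r(c)\le r(z),\qquad\|z-c\|\le2r(z).
\]

Now select $c_1,c_2,\ldots$ in turn. At each step, consider the stable
points whose balls avoid all the balls already selected. Choose one whose
radius is at most twice the infimum of their radii. The selected balls are
disjoint and have probability $\tau/n$, so the selection stops after at
most $n/\tau$ steps. Properties (i) and (ii) follow.

When the selection stops, the ball of every stable point $c$ meets a
selected ball. Let $i$ be the first index for which this happens. The
point $c$ was a candidate at step $i$, so $r(c_i)\le2r(c)$ and
$\|c-c_i\|\le3r(c)$. Applying this to the stable point reached from $z$
proves (iii).
\end{proof}

\end{document}
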